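# A Uniform Junction Bound for Regular Analytic Problems with First-Order State Constraints, with Applications to Bilevel Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel optimal control problems whose follower has pure state constraints of its own. The main result concerns analytic control problems with any number of first-order state constraints and mixed constraints. On a compact set where the strengthened Legendre condition and linear independence hold, all extremals have a uniformly bounded number of junctions. Neither strict complementarity nor a second-order sufficient condition is needed. Under additional convexity in the control, compactness and inward-pointing hypotheses, the follower's responses form a finite-dimensional subanalytic family. This yields Pontryagin conditions without partial calmness and, for well-posed followers, a Hölder error bound. The junction bound fails for variational inequalities: a strongly monotone linear-quadratic game with three players chatters for an open set of initial states.

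**Keywords.** Bilevel optimal control; Chattering; Junction points; Pure state constraints; Subanalytic sets.

**2020 Mathematics Subject Classification.** 49K15, 49N60, 49J40, 32B20.

## 1. Introduction

Pontryagin conditions for bilevel problems coupled through the leader's final state were obtained by Benita, Dempe and Mehlitz [1] for a convex follower. El Idrissi, Lafhim and Ouakrim [2] treated a follower given by a variational inequality, and compared the two models. In both papers the follower is finite-dimensional, only the leader has state constraints, and partial calmness is assumed. Suppose now that the follower steers a state-constrained system too. Can its responses still be described by finitely many numbers? Does it matter whether it optimizes or solves a variational inequality?

The obstacle is the number of junctions, the times at which constraints become active or inactive. Their finiteness is a customary hypothesis in indirect methods and second-order theory [3, 4]. It can fail for constraints of order three, as Robbins showed [5]. For first-order constraints, Hager [6] proved that optimal controls are Lipschitz, which does not limit the junctions. Finiteness theorems for control constraints and for strongly regular complementarity systems are due to Sussmann [7], Brunovský [8], and Pang and Shen [9]. They do not cover pure state constraints, where the state and costate need not determine when a trajectory leaves the boundary. The closest result we know is that of Albrecht and Berg [10]: a Euclidean geodesic avoiding one analytic obstacle has locally finitely many switch points. Yang [11] studied one or two obstacles in dimension three.

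In this paper, we prove the following.

- For analytic problems with first-order state constraints and mixed constraints, the number of junctions is uniformly bounded on compact sets of regular points (Theorem 3.2). The dimensions and the number of constraints are arbitrary.
- Under hypotheses $(C_1)$–$(C_3)$ below, the follower reduces exactly to finitely many analytic families (Theorem 3.5). A maximum principle follows (Theorem 4.1), as does a Hölder error bound if the follower is well posed (Theorem 3.6).
- For variational inequalities the junction bound is false, even with linear-quadratic data (Theorem 5.1).

The proof combines a Noetherian argument as in [7], a monotonicity formula modelled on that of Weiss [12], and the energy method for dead cores [13].

Section 2 collects the tools. Section 3 states the problem, proves the junction bound and derives the reformulation. Section 4 gives the optimality conditions and an example. Section 5 discusses variational inequalities and shortest paths, and Section 6 concludes.

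## 2. Preliminaries

### 2.1. Basic tools

We write $|\cdot|$ for the Euclidean norm and $C$ for constants that may change from line to line. *Definable* means globally subanalytic. We use the following facts [14].

- Analytic maps restricted to compact definable subsets of their domains are definable.
- Definability is preserved by Boolean operations and quantifiers.
- A definable set is a finite union of definable analytic manifolds.
- The members of a definable family have a bounded number of connected components.
- A bounded definable function $\chi\ge0$ on $[0,\infty[$ with $\chi(0)=\chi(0+)=0$ satisfies $\chi(t)\le Ct^\vartheta$ for some $\vartheta>0$.

Let a vector field be analytic near a compact definable set $\mathscr C$. The pairs $(P,t)\in\mathscr C\times[0,T]$ for which the orbit of $P$ stays in $\mathscr C$ up to time $t$ form a compact set. It is covered by finitely many sets (closed ball)$\,\times[0,t']$ near which the flow is analytic. Hence this set, and the flow on it, are definable.

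### 2.2. Complementary pairs

Split $\{1,\dots,q\}$ into a set $\mathscr P$ of *pure* indices and a set $\mathscr M$ of *mixed* indices.

**Definition 2.1.** A pair $w,\eta\in L^2_{loc}(I,\mathbb R^q)$ on an open interval $I$ is *complementary* if:

- for $i\in\mathscr M$, we have $w_i\ge0$, $\eta_i\ge0$ and $w_i\eta_i=0$ a.e.;
- for $i\in\mathscr P$, we have $w_i=\dot z_i$ with a given function $z_i\ge0$, and $\eta_i$ is nonincreasing and locally constant on $\{z_i>0\}$.

The first lemma is a form of Hager's estimate [6].

**Lemma 2.2.** *Let $(w,\eta)$ be complementary, $\alpha>0$ and $\beta\ge 0$. Suppose that the increments between any two times outside a null set satisfy*
$$\alpha|\Delta w|^2\le\langle\Delta\eta,\Delta w\rangle+\beta|\Delta s|\,|\Delta w| .$$
*Then $w$ is Lipschitz with constant $\beta/\alpha$.*

*Proof.* Mixed indices satisfy $\Delta\eta_i\Delta w_i\le0$, so they can be dropped from the scalar product. Thus $\alpha|\Delta w|\le|\Delta\eta_{\mathscr P}|+\beta|\Delta s|$, and $w$ has locally bounded variation. Let primes denote densities with respect to the measure $ds+|dw|+|d\eta_{\mathscr P}|$. Differentiation of measures gives
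$$\alpha|w'|^2\le\langle\eta'_{\mathscr P},w'_{\mathscr P}\rangle+\beta s'|w'| .$$
For $i\in\mathscr P$, we have $\eta_i'\le0$, with equality outside $\{z_i=0\}$. At a zero of $z_i$, either $w_i$ jumps upward, or $w_i$ is continuous and vanishes. The diffuse part of $dw_i$ vanishes on $\{w_i=0\}$ [15, Proposition 3.92]. Hence $\eta_i'w_i'\le0$, and $\alpha|dw|\le\beta\,ds$. □

The second lemma says that a small solution which is pushed against some constraints must touch them.

**Lemma 2.3.** *Given $\alpha,\beta,\Gamma>0$, there is $\delta>0$ with the following property. Let $A$ be a matrix with $\langle Av,v\rangle\ge\alpha|v|^2$ and $|A|\le\Gamma$. Let $c$ be Lipschitz, and let $(w,c+Aw)$ be complementary on $]-\frac12,\frac12[$. Suppose that, for some $\mathscr D\subset\mathscr P$,*
$$-\Gamma\le\dot c_i\le-\beta\ \text{ and }\ z_i\le\delta\quad(i\in\mathscr D),\qquad|\dot c_i|\le\delta\quad(i\notin\mathscr D).$$
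*Then $z_i(0)=0$ for all $i\in\mathscr D$.*

*Proof.* Fix $h\in[\frac14,\frac12[$. All integrals are over $[-h,h]$. Call $v_i\in L^2$ *admissible* if $v_i\ge0$ when $i\in\mathscr M$, and if $v_i$ is the derivative of a nonnegative function equal to $z_i$ at $\pm h$ when $i\in\mathscr P$. Integration by parts gives
$$\int\langle c+Aw,v-w\rangle\ge0\tag{2.1}$$
whenever all components of $v$ are admissible.

Consider the closed convex set of those $v$ with $v_{\mathscr D}=0$ whose other components are admissible. By Stampacchia's theorem, it contains an element $\tilde w$ such that $\tilde\eta=c+A\tilde w$ satisfies $\int\langle\tilde\eta,v-\tilde w\rangle\ge0$ on this set. The components of $(\tilde w,\tilde\eta)$ outside $\mathscr D$ are complementary. By Lemma 2.2, $\tilde w$ is Lipschitz with constant $C\delta$. For small $\delta$, therefore,
$$-2\Gamma\le\dot{\tilde\eta}_i\le-\beta/2\qquad(i\in\mathscr D).$$

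Put $\varphi(h)=\int\sum_{i\in\mathscr D}z_i$, so that $\varphi'(h)=\sum_{i\in\mathscr D}(z_i(h)+z_i(-h))\le2q\delta$. For $i\in\mathscr D$, let $\chi_i$ equal $z_i$ at $\pm h$, fall linearly to zero within distance $\varphi'(h)^{1/2}\le\frac14$ of these points, and vanish in between. Set $\chi_i=0$ for $i\notin\mathscr D$.

Insert $v=\tilde w+\dot\chi$ in (2.1) and write $d=w-\tilde w$. This gives
$$0\le\int\langle Ad,\dot\chi-d\rangle+\sum_{i\in\mathscr D}\int(-\dot{\tilde\eta}_i)(\chi_i-z_i)-\sum_{i\notin\mathscr D}\int\tilde\eta_id_i .$$
The first term is at most $C\int|\dot\chi|^2$. The last sum is nonnegative by the definition of $\tilde w$. Hence
$$\varphi(h)\le C\int\big(|\chi|+|\dot\chi|^2\big)\le C\varphi'(h)^{3/2}.$$
If $\varphi(\frac14)>0$, then $(\varphi^{1/3})'\ge1/C$ on $[\frac14,\frac12[$. This contradicts $\varphi\le q\delta$ for small $\delta$. Thus $\varphi(\frac14)=0$. □

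## 3. The Problem and Its Reformulation

### 3.1. Statement of the problem

Consider the bilevel problem
$$\begin{cases}\min\limits_{x,u,y}\ f(x(t_f),y)\\ \dot x=\phi(t,x,u),\quad u(t)\in\mathscr U&\text{a.e. on }[t_i,t_f],\\ x(t_i)=x_0,\quad g(t,x(t))\le0&\text{on }[t_i,t_f],\\ y\in S(x(t_f)).\end{cases}\tag{BOCP}$$
For $a\in\mathbb R^n$, the set $S(a)$ consists of the global minimizers $y\in L^\infty$ of
$$\begin{cases}\min\limits_y\ J(a,y)=h(\xi(T))+\int_0^TL(\xi,y)\,ds\\ \dot\xi=b(\xi,y),\quad\xi(0)=\iota(a),\\ \psi_i(\xi)\ge0\ \ (i\in\mathscr P),\qquad G_i(\xi,y)\ge0\ \ (i\in\mathscr M).\end{cases}\tag{$P[a]$}$$
Time and the parameter $a$ may be included in $\xi$. We denote the feasible set of $P[a]$ by $K(a)$ and its value by $V(a)$. The leader's cost has the form $f(a,y)=f_1(\xi(T))+\int_0^Tf_0(\xi,y)\,ds$.

*The functions $\iota,b,h,L,\psi_i,G_i,f_0,f_1$ are real analytic throughout.*

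We use indirect adjoining [3]. For $i\in\mathscr P$ put $G_i=\langle\nabla\psi_i,b\rangle$, and define
$$\mathscr H(\xi,\pi,y,\eta)=L(\xi,y)-\langle\pi,b(\xi,y)\rangle-\sum_{i=1}^q\eta_iG_i(\xi,y),$$
$$I(\xi,y)=\{i\in\mathscr M:G_i=0\}\cup\{i\in\mathscr P:\psi_i=G_i=0\}.$$

**Definition 3.1.** An *extremal* is a continuous curve $(\xi,\pi,y,\eta)$ on $[0,T]$ such that
$$\dot\xi=b,\qquad\dot\pi=\nabla_\xi\mathscr H,\qquad\nabla_y\mathscr H=0,$$
and $(G(\xi,y),\eta)$ is complementary on $]0,T[$ with $z_i=\psi_i(\xi)$. Its *contact sets* are the zero sets of $\psi_i(\xi(\cdot))$ for $i\in\mathscr P$, and of $G_i(\xi(\cdot),y(\cdot))$ for $i\in\mathscr M$.

A point $(\xi,\pi,y,\eta)$ is *regular* if $\nabla^2_y\mathscr H$ is positive definite and the vectors $\nabla_yG_i$, $i\in I(\xi,y)$, are linearly independent.

### 3.2. The junction bound

**Theorem 3.2.** *Let $\mathscr K$ be a compact set of regular points. There is $N$ such that every extremal with values in $\mathscr K$ consists of at most $N$ analytic arcs, and each of its contact sets has at most $N$ connected components.*

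We first treat a normal form. For a continuous complementary pair, call an index $i$ *frozen* on an interval if $w_i\equiv0$ or $\eta_i$ is constant there. An *arc* is an interval on which all indices are frozen.

**Proposition 3.3.** *Let $B(X,w)$ and $E(X,w)$ be analytic on an open set on which $\partial_wE$ is symmetric and positive definite. Let $\mathscr C$ be a compact subset of it. Consider continuous curves $(X,w)$ in $\mathscr C$, on open intervals of length at most $T$, such that*
$$\dot X=B(X,w),\qquad\eta=E(X,w),\qquad(w,\eta)\text{ is complementary}.\tag{3.1}$$
*There is $N$ such that each of them consists of at most $N$ arcs.*

*Proof.* Lemma 2.2, applied on short intervals, shows that $w$ is Lipschitz and
$$|\dot w|\le C\,|\partial_XE(X,w)B(X,w)|\quad\text{a.e.}\tag{3.2}$$
The solutions are thus uniformly Lipschitz. It suffices to treat those which stay in a small neighborhood of a point $(X_0,w_0)$ during a short time interval. All constants below are independent of the solution.

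**Step 1. Induction on $q$.** The case $q=0$ is trivial. A frozen index can be eliminated as follows.

- If $w_i\equiv0$, delete it. The new matrix $\partial_wE$ is a principal submatrix of the old one.
- If $\eta_i$ is constant, append it to $X$ and solve $E_i(X,w)=\eta_i$ for $w_i$. The new matrix is a Schur complement of the old one.

In both cases we obtain a system (3.1) with $q-1$ indices. So an interval with a frozen index consists of boundedly many arcs. If $(w_0)_i\ne0$, then $\eta_i$ is constant along all nearby solutions. We may therefore assume $w_0=0$.

Call an open interval *complete* if no index is frozen on it. By Definition 2.1 and connectedness, a complete interval contains, for each $i$, a time at which
$$z_i=w_i=0\quad(i\in\mathscr P),\qquad w_i=\eta_i=0\quad(i\in\mathscr M).\tag{3.3}$$
It also contains a relatively compact complete subinterval.

It suffices to bound the number of pairwise disjoint complete intervals. Indeed, given such a bound, start at the left endpoint $s_0$ and put
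$$s_{j+1}=\sup\{s:\ ]s_j,s[\text{ is not complete}\}.$$
The bound ensures that $s_{j+1}$ exists and exceeds $s_j$. Each $]s_j,s_{j+1}[$ has a frozen index, and each $]s_j,s_{j+2}[$ is complete. So the procedure ends after boundedly many steps.

**Step 2. Choice of a center.** Suppose that there are solutions with arbitrarily many disjoint complete intervals. Let $F_0$ be the set of left endpoints of a large finite family of them, chosen relatively compact. Any two points of $F_0$ bound a complete interval.

Cut the convex hull of $F_j$ into four equal parts, and let $F_{j+1}$ consist of the points of $F_j$ in a most populated part. Continue while at least two points remain. Take a point of the last set as the origin of time. The largest distance from the origin to a point of $F_j$ lies between $\frac12\operatorname{diam}F_j$ and $\operatorname{diam}F_j$. It is therefore at least halved at each step, and at least half of the farthest points lie on the same side of the origin.

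Reversing time, and changing the signs of $w_{\mathscr P}$ and $\eta_{\mathscr P}$, preserves the form (3.1). Hence, for arbitrarily large $M$, we may assume that a solution has times $d_1>\dots>d_M>0$ with
$$d_{j+1}\le d_j/2,\qquad ]d_{j+1},d_j[\ \text{ and }\ ]0,d_M[\ \text{ complete}.\tag{3.4}$$

**Step 3. Reduction to a monomial.** Put $c(X)=E(X,0)$, and let $c_k$ be its $k$-th Lie derivative along $B(X,0)$. The ring of analytic germs at $X_0$ is Noetherian. So there is $k_0\geq1$ with $|c_{k_0+1}|\le C\sum_{k=1}^{k_0}|c_k|$ near $X_0$. Along a solution, (3.1) and (3.2) give
$$\frac{d}{ds}c_k(X)=c_{k+1}(X)+O(|w|),\qquad|\dot w|\le C(|c_1(X)|+|w|).\tag{3.5}$$
Define
$$v_k=\frac{c_k(X(0))}{k!},\qquad\omega(r)=\max_{1\le k\le k_0}|v_k|r^k .$$

Fix $r\in[d_M,d_1]$, and put $U_k=r^k\max_{[0,r]}|c_k(X)|$. Each $w_i$ vanishes somewhere in $[0,r]$. Since $r$ is small, (3.5) gives $\max_{[0,r]}|w|\le CU_1$. Consequently,
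$$U_k\le k!\,\omega(r)+U_{k+1}+CrU_1\quad(1\le k\le k_0),\qquad U_{k_0+1}\le Cr\sum_{k=1}^{k_0}U_k .$$
It follows that $U_k\le C\omega(r)$ for $1\le k\le k_0$, and $U_{k_0+1}\le Cr\omega(r)$. Using (3.3) and integrating (3.5) repeatedly, we obtain on $[0,r]$
$$|w|+r|\dot w|+\frac{|z|}r\le C\omega(r),\qquad\frac d{ds}c(X)=\sum_{k=1}^{k_0}kv_ks^{k-1}+O(\omega(r)).\tag{3.6}$$
In particular $\omega\not\equiv0$, since otherwise all indices would be frozen.

We next normalize $c(X(0))$. Subtracting constants from $\eta_{\mathscr P}$, we may assume that its pure components vanish. By (3.3) and (3.6) on $[0,d_M]$, its mixed components are $O(\omega(d_M))$. Note that $\omega(d_M)\le(d_M/r)\,\omega(r)$.

The interval $[d_M,d_1]$ splits into at most $k_0$ intervals on each of which $\omega$ is a monomial. Choose one, $[r_-,r_+]$, containing at least $M/k_0$ of the $d_j$. On it $\omega(r)=|v_m|r^m$ for some $m\geq1$. Put
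$$e=\frac{v_m}{|v_m|},\qquad\varepsilon(r)=\frac{r_-}r+\frac r{r_+}.$$
For $k\ne m$ we have $|v_k|r^k\le\varepsilon(r)\omega(r)$. Also $r\le\varepsilon(r)$, since $r_+\le1$. Thus, on $[r_-,r_+]$,
$$c(X(r))=\omega(r)\,(e+O(\varepsilon)),\qquad r\frac d{dr}c(X(r))=\omega(r)\,(me+O(\varepsilon)).\tag{3.7}$$

**Step 4. A monotonicity formula.** We have $\eta=c(X)+A(s)w$, where
$$A(s)=\int_0^1\partial_wE(X(s),tw(s))\,dt .$$
This matrix is symmetric, uniformly Lipschitz in $s$, and bounded below by $\alpha\,\mathrm{Id}$ with $\alpha>0$. Write $A=A(0)$.

Use $\theta=\log r$ as the variable on $[r_-,r_+]$, and denote $d/d\theta$ by a prime. Set
$$W=\frac{w(r)}{\omega(r)},\qquad H=\frac{\eta(r)}{\omega(r)},\qquad Z=\frac{z(r)}{r\omega(r)} .$$
By (3.6), the functions $W$, $W'$ and $Z$ are uniformly bounded. Together with (3.7), this yields
$$W_{\mathscr P}=Z'+(m+1)Z,\qquad H=e+AW+\rho,\qquad|\rho|+|\rho'|\le C\varepsilon .\tag{3.8}$$
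Moreover $\int\varepsilon\,d\theta\le2$. Complementarity gives, almost everywhere,
$$(H_i'+mH_i)Z_i'=0\quad(i\in\mathscr P),\qquad H_iW_i'=0\quad(i\in\mathscr M).\tag{3.9}$$

Define
$$Q(W)=\tfrac12\langle AW,W\rangle+\langle e,W\rangle,\qquad\Lambda(v)=\min\{Q(W):W_{\mathscr P}=v,\ W_{\mathscr M}\ge0\}.$$
The minimizer $\widehat W(v)$ is Lipschitz in $v$ and in $e$. The function $\Lambda$ is $\alpha$-strongly convex, with gradient $(e+A\widehat W(v))_{\mathscr P}$. The actual vector $W$ solves the same minimization with $v=W_{\mathscr P}$ and with $e+\rho$ in place of $e$. Hence
$$W=\widehat W(W_{\mathscr P})+O(\varepsilon),\qquad H_{\mathscr P}=\nabla\Lambda(W_{\mathscr P})+O(\varepsilon).\tag{3.10}$$

Consider the uniformly bounded function
$$\Phi=\langle H_{\mathscr P},Z'\rangle-Q(W)+\frac{2m+1}{m+1}\Lambda\big((m+1)Z\big).$$
Since $A$ is symmetric, $Q(W)'=\langle H-\rho,W'\rangle$. By (3.8) and (3.9),
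$$\langle H_{\mathscr P},Z'\rangle'=\langle H_{\mathscr P},Z''-mZ'\rangle,\qquad Q(W)'=\langle H_{\mathscr P},Z''+(m+1)Z'\rangle+O(\varepsilon).$$
Therefore, by (3.10),
$$\Phi'=-(2m+1)\big\langle\nabla\Lambda(Z'+(m+1)Z)-\nabla\Lambda((m+1)Z),\,Z'\big\rangle+O(\varepsilon)\le-\alpha|Z'|^2+C\varepsilon .$$
We conclude that
$$\int_{\log r_-}^{\log r_+}|Z'|^2\,d\theta\le C.\tag{3.11}$$

**Step 5. A frozen index appears.** Let $M\to\infty$ along a subsequence on which $m$ is fixed, $e\to e^*$ and $A\to A^*$.

Consider the middle third of the $d_j$ that lie in $[r_-,r_+]$. By (3.4), the corresponding intervals $[\log d_{j+1}-2,\log d_j+2]$ have bounded overlap, and $\varepsilon\to0$ uniformly on them. By (3.11), we can select one of them on which $\int|Z'|^2\to0$. As $Z'$ is uniformly Lipschitz, $Z'\to0$ uniformly on the selected interval. Put
$$\Sigma=[\log d_{j+1}-1,\ \log d_j+1].$$

By (3.8) and (3.10), the oscillations of $Z$, $W$ and $H$ on $[\theta-1,\theta+1]$ tend to zero, uniformly in $\theta\in\Sigma$. For a pure index, $H_i'=-mH_i$ wherever $Z_i>0$. So $H_i\to0$ at points where $W_i$ stays away from zero. For a mixed index, $W_iH_i=0$. Hence $W$ approaches, uniformly on $\Sigma$, the set
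$$\{W:\ W_i\,(e^*+A^*W)_i=0\text{ for all }i\}.$$
This set is finite, because the principal submatrices of $A^*$ are invertible. Since $\Sigma$ is connected, along a subsequence $W$ tends uniformly on $\Sigma$ to one point $W^*$.

The interval $]d_{j+1},d_j[$ is complete. So (3.3) forces $W^*=0$ and $e^*_{\mathscr M}=0$. In particular, $Z\to0$ and $H\to e^*$ on $\Sigma$. For pure indices we have $H_i'+mH_i\le0$, and integration gives $e_i^*\le0$. As $|e^*|=1$, the set
$$\mathscr D=\{i:e_i^*<0\}\subset\mathscr P$$
is nonempty, and $e^*_i=0$ outside it.

Fix $r\in[d_{j+1},d_j]$, and rescale by
$$s=r(1+t),\quad|t|<\tfrac12,\qquad(w,\eta,z)\longmapsto\Big(\frac w{\omega(r)},\frac\eta{\omega(r)},\frac z{r\omega(r)}\Big).$$
By (3.8), the rescaled pair has the form $(w,\tilde c+Aw)$ with $\tilde c=(1+t)^m(e+\rho)$. Uniformly in $r$, we have
$$\frac{d\tilde c}{dt}=m(1+t)^{m-1}e^*+o(1),$$
and the rescaled $z$ tends to zero. For large $M$, Lemma 2.3 gives $z_{\mathscr D}(r)=0$ for every $r\in[d_{j+1},d_j]$. The indices in $\mathscr D$ are then frozen on a complete interval, which is a contradiction. □

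*Proof of Theorem 3.2.* Regularity is an open condition, so we may enlarge $\mathscr K$ to a finite union of closed balls.

Fix a point of $\mathscr K$ at which $\nabla_y\mathscr H=0$, and let $I$ be its set $I(\xi,y)$. Near this point, the multipliers $\eta_i$ with $i\notin I$ are constant along extremals. For pure indices, this holds because $z_i=0$ at an interior time implies $G_i=0$.

Solve $\nabla_y\mathscr H=0$ locally for $y$. Then
$$\frac{\partial G_I}{\partial\eta_I}=\partial_yG_I\,(\nabla_y^2\mathscr H)^{-1}\,(\partial_yG_I)^\top$$
is symmetric and positive definite. We may therefore use $w=G_I$ and $X=(\xi,\pi,(\eta_i)_{i\notin I})$ as analytic coordinates, and we obtain a system (3.1). Finitely many such neighborhoods suffice. By (3.2) and Proposition 3.3, the number of arcs is uniformly bounded.

On a given arc, now let $I$ be the set of indices for which $\eta_i$ is not constant. The arc lies in the compact definable set
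$$\mathscr K_I=\{P\in\mathscr K:I\subset I(\xi,y)\}.$$
Differentiating the relations $\nabla_y\mathscr H=0$, $G_I=0$ and $\eta_i=\text{const}$ for $i\notin I$ defines an analytic vector field near $\mathscr K_I$. The arc is one of its orbits. We call $I$ the *type* of the arc.

There are finitely many sequences of types of bounded length. For each sequence, consider all concatenations of such orbits, parametrized by the initial point and the switching times. By Section 2.1, they form a definable family. Their contact sets therefore have a bounded number of components. □

### 3.3. The reformulation

For the bilevel problem, we impose conditions that involve no multipliers.

- $(C_1)$ The function $b$ is affine in $y$, the matrix $\nabla^2_yL$ is positive definite, and $G_i$ is concave in $y$ for $i\in\mathscr M$.
- $(C_2)$ The set $\mathscr A\subset\mathbb R^n$ is compact and definable. For $a\in\mathscr A$, we have $K(a)\ne\emptyset$ and $\psi_i(\iota(a))>0$. All feasible processes with $a\in\mathscr A$ take values in one compact set $\Omega$ of points $(\xi,y)$ satisfying the constraints.
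- $(C_3)$ At each $(\xi,y)\in\Omega$, the vectors $\nabla_yG_i$, $i\in I(\xi,y)$, are linearly independent. Moreover, there is $\hat y$ with $G_i(\xi,\hat y)>0$ for all $i\in\mathscr M$ and for all $i\in\mathscr P$ with $\psi_i(\xi)=0$.

No convexity in the state is assumed, so $S$ may be multivalued.

**Proposition 3.4.** *Under $(C_1)$–$(C_3)$, we have $S(a)\neq\emptyset$ for $a\in\mathscr A$. All these minimizers lift to extremals with values in one compact set of regular points.*

*Proof.* Existence follows from the direct method. By compactness, there are $\kappa>0$ and a bounded Borel selection $\hat y(\xi)$ such that, for all large $k$,
$$G_i(\xi,\hat y)\ge\kappa\quad(i\in\mathscr M),\qquad G_i(\xi,\hat y)+k\psi_i(\xi)\ge\kappa\quad(i\in\mathscr P).$$
Along a minimizer, put $v=e^{ks}(\hat y(\xi)-y)$. Let $\zeta$ be the corresponding linearized state, with $\zeta(0)=0$. Then $|\zeta|\le Ce^{ks}/k$. For a fixed large $k$, concavity gives
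$$e^{ks}G_i+DG_i(\zeta,v)\ge\frac\kappa2\quad(i\in\mathscr M),\qquad\frac d{ds}\big(e^{ks}\psi_i+\langle\nabla\psi_i,\zeta\rangle\big)\ge\frac\kappa2\quad(i\in\mathscr P).$$
Since $\psi_i(\iota(a))>0$ on $\mathscr A$, this is a uniform linearized Slater condition. The direction $\hat y-y$ also gives the uniform Mangasarian–Fromovitz condition for the mixed constraints.

Under these two conditions, the multiplier rule [4, Section 2] provides complementary multipliers $\nu_i\in L^\infty_+$, complementary measures $\mu_i\ge0$, and a costate $\varrho$ of bounded variation. With $\ell=L-\langle\varrho,b\rangle-\sum_{\mathscr M}\nu_iG_i$, they satisfy
$$\nabla_y\ell=0,\qquad d\varrho=\nabla_\xi\ell\,ds-\sum_{\mathscr P}\nabla\psi_i\,d\mu_i,\qquad\varrho(T+)=-\nabla h .$$
Testing the multiplier rule with $v$ bounds $\|\mu_i\|$ and $\|\nu_i\|_{L^1}$ uniformly. Gronwall's inequality then bounds $\varrho$. Multiplying $\nabla_y\ell=0$ by $\hat y-y$ bounds $\nu$ pointwise.

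Fix a time $s$. Every one-sided essential cluster value $y^\pm$ of $y$ minimizes $L-\langle\varrho(s\pm),b\rangle$ subject to the mixed constraints, so it is unique. At an interior time, the two optimality inequalities give
$$\langle\nabla_yL(y^+)-\nabla_yL(y^-),y^+-y^-\rangle\le-\sum_{\mathscr P}\mu_i(\{s\})\big(\dot z_i(s+)-\dot z_i(s-)\big)\le0 .$$
Thus $y^+=y^-$. Now subtract the equations $\nabla_y\ell=0$ for two cluster values of $\nu$. By linear independence, $\nu$ is continuous, has limits at the endpoints, and $\mu$ has no interior atoms.

On $]0,T[$, put $\eta_i=\nu_i$ for $i\in\mathscr M$, put $\eta_i(s)=\mu_i([s,T])$ for $i\in\mathscr P$, and put $\pi=\varrho-\sum_{\mathscr P}\eta_i\nabla\psi_i$. Extension by continuity gives an extremal with values in
$$\{(\xi,y)\in\Omega,\ \ |\pi|+|\eta|\le C,\ \ \eta_{\mathscr M}\ge0\}.$$
All points of this compact set are regular. □

**Theorem 3.5.** *Assume $(C_1)$–$(C_3)$. There are finitely many definable analytic manifolds $\Sigma_j$, and continuous maps $\sigma\mapsto(a(\sigma),y_\sigma)$ from $\Sigma_j$ into $\mathbb R^n\times L^2$, whose images together equal*
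$$\{(a,y):a\in\mathscr A,\ y\in S(a)\}.$$
*On each $\Sigma_j$, the sequence of arc types is fixed. The switching times, $a(\sigma)$ and $\hat f(\sigma)=f(a(\sigma),y_\sigma)$ are analytic and definable. In particular, $V$, $\inf_{S(a)}f$ and $\sup_{S(a)}f$ are definable on $\mathscr A$.*

*Proof.* Apply the proof of Theorem 3.2 to the compact set of Proposition 3.4. For each sequence of types, let $\sigma$ consist of $a\in\mathscr A$, the initial point and the switching times of a concatenation. Keep those $\sigma$ for which $\xi(0)=\iota(a)$ and all constraints hold at all times.

We obtain finitely many definable families of feasible processes, and they contain all minimizers. After adjoining the integrals as states, $J$ and $f$ are compositions of analytic flows. They are therefore analytic and definable in $\sigma$. Hence $V$ is definable, and so is the set where $J=V(a)$. Decompose this set into analytic manifolds. □

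The uniform parametric error bound of [2] has a Hölder counterpart in this setting. Call the follower *well posed* if
$$a_k\in\mathscr A,\quad y_k\in K(a_k),\quad J(a_k,y_k)-V(a_k)\to0\quad\Longrightarrow\quad\operatorname{dist}_{L^2}(y_k,S(a_k))\to0 .$$
This qualitative property is necessary for any uniform error bound.

**Theorem 3.6.** *Assume $(C_1)$–$(C_3)$ and that the follower is well posed. There are $C,\vartheta>0$ such that*
$$\operatorname{dist}_{L^2}(y,S(a))\le C\,\big(J(a,y)-V(a)\big)^{\vartheta}\qquad\text{for all }a\in\mathscr A,\ y\in K(a).$$

*Proof.* We reduce to finite dimensions, in the spirit of Simon [16]. Let $y\in K(a)$ and $y'\in S(a)$ have states $\xi$ and $\xi'$. Expand the Lagrangian at $y'$ to second order. Its multipliers are uniformly bounded, and $\nabla_y^2\ell$ is uniformly positive definite. Hence
$$\|y-y'\|_{L^2}^2\le C\big(J(a,y)-V(a)+\|\xi-\xi'\|_\infty^2\big).$$
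Gronwall's inequality gives $\|\xi-\xi'\|_{H^1}\le C\|y-y'\|_{L^2}$.

Put $\mathbf m(\xi)=\big(\int_0^Ts^j\xi\,ds\big)_{j\le k}$. The embedding $H^1\subset C$ is compact, and moments separate points. So, for each $\epsilon>0$, there are $k$ and $C_\epsilon$ with
$$\|\zeta\|_\infty\le\epsilon\|\zeta\|_{H^1}+C_\epsilon|\mathbf m(\zeta)| .$$
For small $\epsilon$, we obtain
$$\|y-y'\|_{L^2}^2\le C\big(J(a,y)-V(a)+|\mathbf m(\xi)-\mathbf m(\xi')|^2\big).\tag{3.12}$$

Let $\gamma$ range over a closed ball containing all feasible moment vectors. Define
$$\Delta_1(a,\gamma)=\min_{y\in K(a)}\big[J(a,y)+|\mathbf m(\xi)-\gamma|^2\big]-V(a),\qquad\Delta_2(a,\gamma)=\inf_{y'\in S(a)}|\mathbf m(\xi')-\gamma| .$$
After time, the moments and $\gamma$ are adjoined as states, the penalized problem satisfies $(C_1)$–$(C_3)$. By Theorem 3.5 and its proof, $\Delta_1$ and $\Delta_2$ are definable.

Well-posedness shows that $\Delta_2\to0$ whenever $\Delta_1\to0$. Apply Section 2.1 to $\chi(t)=\sup\{\Delta_2:\Delta_1\le t\}$. This gives $\Delta_2\le C\Delta_1^{\vartheta}$, and we may take $\vartheta\le\frac12$. For $\gamma=\mathbf m(\xi)$, we have $\Delta_1\le J(a,y)-V(a)$. Now (3.12) gives the claim. □

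Since $f$ is Lipschitz in $y\in L^2$ on the feasible sets, we have, for large $\beta$,
$$f(a,y)+\beta\big(J(a,y)-V(a)\big)^\vartheta\ge\inf_{S(a)}f\qquad(a\in\mathscr A,\ y\in K(a)).$$
A well-posed follower thus admits an exact Hölder penalty.

## 4. Necessary Optimality Conditions

We add one condition on the leader.

- $(C_4)$ The set $\mathscr U$ is compact. The functions $\phi$, $g$, $\nabla_x\phi$ and $\nabla_xg$ are continuous. All admissible final states lie in $\mathscr A$.

Local minimality refers to the norm of $W^{1,1}\times L^2$ for $(x,y)$.

**Theorem 4.1.** *Assume $(C_1)$–$(C_4)$. Let $(x^*,u^*,y^*)$ be a local minimizer of (BOCP), and let $\sigma^*\in\Sigma_j$ represent $(x^*(t_f),y^*)$. There are an absolutely continuous function $p$, a measure $\lambda\ge0$ and a number $\tau\ge0$, not all zero, with the following properties. Put*
$$R(t)=p(t)+\int_{[t_i,t[}\nabla_xg(s,x^*(s))\,\lambda(ds),$$
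*where the interval of integration is closed if $t=t_f$. Then:*

- $(\mathscr T_1)$ $-\dot p=\nabla_x\phi(t,x^*,u^*)^\top R$ *a.e.;*
- $(\mathscr T_2)$ $\langle R,\phi(t,x^*,u^*)\rangle=\max_{u\in\mathscr U}\langle R,\phi(t,x^*,u)\rangle$ *a.e.;*
- $(\mathscr T_3)$ $\operatorname{supp}\lambda\subset\{t:g(t,x^*(t))=0\}$;
- $(\mathscr T_4)$ $Da(\sigma^*)^\top R(t_f)+\tau\nabla\hat f(\sigma^*)=0$ *in local coordinates on $\Sigma_j$.*

*Proof.* Treat the local coordinates $\sigma$ as constant states with free initial values. By Theorem 3.5, $(x^*,u^*,\sigma^*)$ is a $W^{1,1}$-local minimizer of $\hat f(\sigma)$, subject to the leader's constraints and to $x(t_f)=a(\sigma)$.

Apply the state-constrained maximum principle [17, Theorem 9.3.1]. The costate of $\sigma$ is constant and vanishes initially. We obtain nontriviality and $(\mathscr T_1)$–$(\mathscr T_3)$. The normals to the terminal manifold are the vectors $(v,-Da(\sigma^*)^\top v)$. Transversality therefore reads $-R(t_f)=v$ and $0=\tau\nabla\hat f-Da^\top v$, which is $(\mathscr T_4)$. □

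Condition $(\mathscr T_4)$ restricts $R(t_f)$ only on the range of $Da(\sigma^*)$. If $g(t_i,x_0)=0$, a qualification on the leader is still needed to exclude degenerate multipliers, as in [2].

**Example 4.2.** Let the follower minimize $\int_0^1(\frac12y^2+\xi)\,ds$ subject to
$$\dot\xi=y,\qquad\xi(0)=a,\qquad\xi\ge0,\qquad|y|\le2 .$$
For $0<a<\frac12$, its response has one junction $\sigma$, with $a=\sigma^2/2$ and $y_\sigma(s)=-\max\{\sigma-s,0\}$.

Let the leader minimize $\int_0^1y^2\,ds-\frac12x(\frac15)$ subject to $\dot x=u\in[-1,1]$, $x(0)=\frac14$ and $x\ge\frac9{50}$ on $[0,\frac15]$. All hypotheses hold with $\mathscr A=[\frac9{50},\frac9{20}]$. We have $\hat f=\sigma^3/3-\sigma^2/4$, so $\sigma^*=\frac35$. Theorem 4.1 holds with $\tau=1$, $p=0$ and $\lambda=\frac1{10}\delta_{1/5}$.

Partial calmness of the constraint $J-V\le0$ fails here. A perturbation of $\xi$ supported in $]0,\sigma^*[$, with nonzero integral, changes $f$ to first order and $J$ only to second order.

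## 5. Discussion

As in [2], we compare an optimizing follower with one given by a variational inequality. Step 4 used the symmetry of $A$. We show that this cannot be dispensed with.

Consider three players, with indices taken modulo $3$. Player $i$ minimizes
$$\int_0^1\Big(\tfrac12y_i^2+\tfrac32y_iy_{i+1}+\xi_i\Big)ds\quad\text{subject to}\quad\dot\xi_i=y_i,\quad\xi_i(0)=a_i,\quad\xi_i\ge0 .$$
Let $K(a)\subset L^2$ be the joint feasible set. The open-loop Nash equilibria are the solutions $y\in K(a)$ of
$$\langle F(y),y-y'\rangle_{L^2}\le0\quad\text{for all }y'\in K(a),\tag{5.1}$$
where
$$F(y)=Ay+(1-s)(1,1,1)^\top,\qquad(Ay)_i=y_i+\tfrac32y_{i+1}.$$
Since $\langle Av,v\rangle\ge\frac14|v|^2$, the operator $F$ is strongly monotone, and (5.1) has a unique solution. The constraints are of first order and linearly independent. Cyclic matrices of this kind are known to produce spirals in oblique reflection problems [18].

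**Theorem 5.1.** *There is $\epsilon>0$ with the following property. For every $a\in\,]0,\epsilon[^3$ whose coordinates are not all equal, some contact set of the solution of (5.1) has infinitely many components.*

*Proof.* Testing (5.1) with compactly supported state variations shows that $(y,F(y))$ is complementary, with $z=\xi$. By Lemma 2.2, $y$ is Lipschitz. Thus $(A\dot y)_i\le1$ a.e., with equality where $\xi_i>0$.

Taking $y'=0$ in (5.1) gives $\frac14\|y\|_{L^2}^2\le\sum_ia_i$. So $\xi$ is uniformly small when $a$ is small. Lemma 2.3, with $\mathscr D=\{1,2,3\}$, yields $\xi(\frac12)=0$. Let $s_0\in\,]0,\frac12]$ be the first time at which $\xi=0$. Then $y(s_0)=0$.

Suppose that all contact sets have finitely many components. Just before $s_0$, each $\xi_i$ is then either positive or identically zero. Hence $\dot y$ equals a constant vector $v$ there, and
$$\xi(s)=\tfrac12(s-s_0)^2v,\qquad v\ge0,\quad v\ne0 .$$
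If $v_i>0$ and $v_{i+1}=0$, then $v_i=1$. It follows that $(Av)_{i-1}\ge\frac32$, which is impossible. So all $v_i$ are positive, and $v=\frac25(1,1,1)^\top$.

The formula for $\xi$ persists backward as long as all $\xi_i$ are positive, hence up to $s=0$. Thus $a_1=a_2=a_3$, a contradiction. □

The responses of this follower therefore do not form a subanalytic family of curves. In the finite-dimensional setting of [1, 2] the two models are handled by the same tools. With pure state constraints on the follower they differ, already for linear-quadratic data.

The symmetric case also extends the theorem of Albrecht and Berg [10]. Compare [19], where the inner distance of a subanalytic set is approximated by subanalytic distances.

**Corollary 5.2.** *Let $\mathbb R^l$ carry an analytic Riemannian metric. Let $D=\{\psi_1\ge0,\dots,\psi_q\ge0\}$ be compact and connected, where the $\psi_i$ are analytic and the active gradients are linearly independent. Every shortest path in $D$ consists of a uniformly bounded number of geodesic arcs of the faces of $D$, including its interior. The inner distance of $D$ is subanalytic.*

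*Proof.* Parametrize shortest paths on $[0,1]$ with constant speed. These speeds are uniformly bounded, and the paths minimize the energy $\int L$.

Use finitely many charts $(x,z)$ in which the constraints read $z\ge0$. On a short interval, variation of $x$ shows that $p=\nabla_{\dot x}L$ satisfies $\dot p=\nabla_xL$. Variation of $z$ shows that $(\dot z,\nabla_{\dot z}L-k)$ is complementary, where $k=\int\nabla_zL\,ds$.

This is a system (3.1) with $X=(x,z,p,k)$ and $w=\dot z$, with values in a compact set. The matrix $\partial_wE$ is a Schur complement of the metric, and $w$ is continuous by Lemma 2.2. Proposition 3.3 bounds the number of arcs.

The inner distance is thus the minimum of the length over a definable family of broken geodesics contained in $D$. □

## 6. Conclusions

For analytic problems with first-order state constraints and mixed constraints, finiteness of the junctions follows from the Legendre and linear independence conditions. The bound is uniform on compact regular sets, although our proof does not make it explicit. Under $(C_1)$–$(C_3)$, it reduces a state-constrained follower to finitely many analytic families. Theorem 5.1 shows that strong monotonicity cannot replace optimization in this result. State constraints of higher order are not covered.
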